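\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\def\Phib{{\boldsymbol\Phi}}
\def\col{{\boldsymbol\varphi}}
\def\s{{\mathbf s}}
\def\E{{\mathbb E}}
\def\TV{{\rm TV}}
\def\cK{{\mathcal K}}\def\cP{{\mathcal P}}\def\cR{{\mathcal R}}
\def\cT{{\mathcal T}}\def\cU{{\mathcal U}}\def\cV{{\mathcal V}}
\def\cW{{\mathcal W}}\def\cF{{\mathcal F}}\def\cS{{\mathcal S}}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Price of Hiding the Signs in Distributed Multi-View Compressive Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies what an eavesdropper learns when a sensor network recovers the amplitudes of a $K$-sparse vector in $\mathbb R^N$ from multi-view intensity measurements. A recent protocol of Yang, built on disjunct matrices with about $K^2$ rows, publishes the amplitudes and reveals nothing about the signs. We ask how many measurements this secrecy requires; without it, $K+1$ suffice. We prove that, whatever the matrices and the messages, secrecy is possible only if individual devices can peel the support. For $N\geq K^3$, with $2\leq M\leq K/6$ measurements per device and $r$ rounds of public discussion, the optimal total is $K+K^{2^r/(2^r-1)}/M$ up to a factor $\mathcal O(\log N)$. With $\mathcal O(\log\log K)$ rounds, perfect secrecy takes $\mathcal O(K\log N)$ measurements, which is optimal up to a factor $\mathcal O(\log\log N)$. The protocol extends to blocked views and outliers. With one measurement per device, perfect secrecy forces a large disjunct submatrix however many rounds are used, whereas arbitrarily small leakage takes $\Theta(K\log N)$ measurements.
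\end{abstract}

\section{Introduction}

In a wireless sensor network, a single device often takes too few measurements to reconstruct a sparse signal, and occlusions may hide a different part of the signal from each device \cite{Tian23}. The devices must therefore cooperate, over a channel that anyone nearby can hear. For intensity measurements with outliers, Yang \cite{Yang25} proposed that the network compute only the \emph{amplitudes} of the global signal, leaving each device to find the signs in its own view. One stated motive is protection against eavesdropping. No secrecy guarantee is formulated in \cite{Yang25}, but the protocol has a strong one: its messages are independent of the signs, even for a listener who knows every sensing matrix. It is also expensive, since it uses disjunct matrices, whose size is essentially quadratic in the sparsity \cite{DR82,Furedi96}. It is natural to ask whether the secrecy requires this expense.

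Existing work does not settle the question. Peeling decoders solve compressive phase retrieval with few measurements \cite{PhaseCode}, but they collect the raw data, which expose the signs. Secrecy in compressive sensing has been obtained by using the matrix as a key \cite{Rachlin08,Bianchi16} or by giving the eavesdropper a worse channel \cite{Reeves11}. Secure computation by public discussion, as treated in \cite{Tyagi11}, hides the computed value and relies on long blocks of finite-valued samples. Closest to our question is the theory of private two-party computation. When the inputs range over a finite product set, the privately computable functions are those with a recursive decomposition \cite{Kush92}, and allowing vanishing leakage does not enlarge this class \cite{MPR09,KMR09}. Our inputs are real and dependent, so these characterizations do not apply. In fact, the two notions of privacy turn out to differ here.

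In this paper, we determine the cost of sign secrecy up to logarithmic factors. We first give a perfectly secret protocol in which the devices do the peeling themselves. For devices of bounded size, its cost scales as $K^2,K^{4/3},K^{8/7},\dots$ in one, two, three, \dots\ rounds, and falls to $\mathcal O(K\log N)$. We then show that every protocol with vanishing leakage needs matrices that can be peeled in as many rounds, and deduce that these exponents are optimal. Finally, we show that a disjunctness assumption like that of \cite{Yang25} is necessary for perfect secrecy when each device takes one measurement.

\section{Problem Statement and Basic Assumptions}

We use the model of \cite{Yang25}. The global signal $\s\in\mathbb R^N$ has support $\cK\subseteq[N]=\{1,\dots,N\}$, and device $i\in[I]$ observes
\begin{align}\label{eq:model}
\mathbf y^{(i)}=\big|\Phib^{(i)}\mathbf D^{(i)}\s\big|^2+\mathbf w^{(i)},
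\end{align}
where $\Phib^{(i)}\in\mathbb R^{M_i\times N}$, the mask $\mathbf D^{(i)}$ is a diagonal $0/1$ matrix, and $\mathbf w^{(i)}$ contains the outliers. A \emph{design} is a list of sensing matrices with $M_i\leq M$. Its cost is $m=\sum_iM_i$, and the number of devices is free.

\begin{assumption}\label{ass:scenario}
The support, masks and outliers, together called the \emph{scenario}, are unknown. They are arbitrary, except that $|\cK|\leq K$, each index is blocked at no more than $\alpha$ devices, and at most $L$ devices are \emph{faulty}, meaning $\mathbf w^{(i)}\neq\mathbf 0$. Once the scenario is fixed, the entries $s_n$, $n\in\cK$, are drawn independently from $\mathcal N(0,1)$.
\end{assumption}

\begin{assumption}\label{ass:public}
The design and all messages are public, and there are no shared keys. In each round, all devices speak simultaneously. Each draws a message, which may be any real vector, from a distribution determined by its own data and the earlier rounds.\footnote{Keeping private coins between rounds adds nothing, since a device can redraw them conditionally on its data and the transcript.} The server has no data, and its broadcasts and output are functions of the transcript.
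\end{assumption}

Fix a scenario, and let $\Pi_\s$ be the law of the transcript given $\s$. The \emph{error} of a protocol is the probability that its output differs from the amplitude vector $|\s|$. Its \emph{leakage} is
\begin{align}
\Delta=\E\,\TV(\Pi_\s,\Pi_{\sigma\s}),
\end{align}
where $\sigma$ is a uniformly random diagonal sign matrix and $\TV$ is the total variation distance.

\begin{definition}
A design is \emph{sign-secret in $r$ rounds} if, for every $\epsilon>0$, some $r$-round protocol has error and leakage at most $\epsilon$ in every scenario. It is \emph{perfectly} sign-secret if $\epsilon=0$ is attained. We write $r=\infty$ when any finite number of rounds, possibly depending on $\epsilon$, is allowed.
\end{definition}

\begin{definition}
A matrix is \emph{$k^t$-disjunct} if, for every column and every $k$ other columns, at least $t+1$ rows are nonzero in the former and zero in all of the latter. For $t=0$ we say $k$-disjunct.
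\end{definition}

In \cite{Yang25}, the devices first report counts of zero measurements. After the support has been identified, they report values from rows that meet it in one index. Almost surely, neither message changes under a sign flip, so the leakage is zero. That scheme uses at least $\alpha+1$ separate $K$-disjunct blocks. A $k$-disjunct matrix with $k\geq2$ and $n\geq k^3$ columns has
\begin{align}\label{eq:DR}
\Omega(k^2\log n/\log k)
\end{align}
rows \cite{DR82,Furedi96}, so its cost is $\Omega((\alpha+1)K^2\log N/\log K)$ for $N\geq K^3$.

The matrices in \cite{Yang25} stay on the devices, whereas Assumption~\ref{ass:public} makes them public. A hidden random matrix can serve as a one-time pad, but it gives no help toward perfect secrecy if it is used twice. To see this, run a protocol with the same hidden design $\Phib$ on two independent signals, and suppose that the pair of transcripts $(\tau_1,\tau_2)$ has zero leakage. For a bounded $g$ and a fixed $\sigma$, put $G(\s,\tau)=g(\s,\tau)-g(\sigma\s,\tau)$. Then
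\[
0=\E[G(\s_1,\tau_1)G(\s_2,\tau_2)]=\E\big[(\E[G\mid\Phib])^2\big],
\]
so the leakage is already zero for almost every fixed $\Phib$.

Throughout, $e_r=2^r/(2^r-1)$ and $e_\infty=1$. The constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

\section{Cooperative Sign-Secret Amplitude Reconstruction}

In this section, every device has $M\geq2$ rows and is assigned a \emph{pool} $\cP\subseteq[N]$. Its matrix is zero outside the columns in $\cP$. Inside them, the entries are \emph{generic}, that is, algebraically independent over $\mathbb Q$. Independent continuous draws are generic almost surely.

\subsection{On-Device Peeling}

The server maintains a public set $\cR$ of resolved indices, initially empty, together with their amplitudes. An \emph{explanation} for device $i$ is a vector $\mathbf x$ supported on its pool such that $|\Phib^{(i)}\mathbf x|^2=\mathbf y^{(i)}$, $x_n\in\{0,\pm|s_n|\}$ for $n\in\cR$, and $\mathbf x$ has at most $M-1$ nonzero entries outside $\cR$. Each round has two steps.

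\textbf{Step I: Local Explanation}
\begin{itemize}
\item A device that has exactly one explanation $\mathbf x$, up to sign, announces the pairs $(n,|x_n|)$ with $n\notin\cR$ and $x_n\neq0$. Other devices are silent.
\end{itemize}

\textbf{Step II: Fusion}
\begin{itemize}
\item The server accepts every pair announced by at least $L+1$ devices and adds its index to $\cR$. After the last round, it sets all unresolved amplitudes to zero.
\end{itemize}

A false explanation, or even the decision to remain silent, could depend on the signs. The next lemma excludes this. Let $\cV$ be the set of indices in $\cK\cap\cP$ that the device sees, and let $\s_\cV$ be $\s$ with all other entries set to zero.

\begin{lemma}\label{lem:local}
Fix a scenario and a set $\cR\subseteq\cK$. Almost surely, (a) every explanation for a fault-free device equals $\pm\s_\cV$, and (b) a faulty device with $|\cV|\geq2$ has no explanation.
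\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:A}. \end{IEEEproof}

With $\cR=\emptyset$, $\cP=[N]$ and $K+1$ rows, part (a) also gives the familiar benchmark: when $\alpha=L=0$, publishing $K+1$ raw measurements determines $\pm\s$.

\subsection{Pool Design}

Put $\mu=M-1$, and call a pool \emph{light} for a set $\cU$ if it contains at most $\mu$ indices of $\cU$. We use the following variant of the selectors of \cite{DGV05}.

\begin{lemma}\label{lem:pools}
Let $k,\ell,t$ be integers with $2\leq k\leq N$, $1\leq\ell\leq k/\mu$ and $t\geq0$. There is a family of pools, costing $\mathcal O\big(kt+\frac{k^2}{\mu\ell}\log N\big)$ measurements, such that every $\cU$ with $|\cU|\leq k$ has fewer than $\ell$ indices that lie in at most $t$ light pools.
\end{lemma}

\begin{theorem}\label{th:upper}
For $2\leq M\leq K\leq N$ and $r\geq1$, there is a design for which the above protocol has zero error and zero leakage in $r$ rounds, and
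\begin{align}\label{eq:upper}
m=\mathcal O\Big((\alpha+L)K+\big(K+K^{e_r}/M\big)\log N\Big).
\end{align}
In particular, $m=\mathcal O(K(\alpha+L+\log N))$ once $r\geq\log_2(1+\log_2K)$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:A}, which also proves Lemma~\ref{lem:pools}. \end{IEEEproof}

The number of unresolved indices decays doubly exponentially, as in parallel peeling of random hypergraphs \cite{JMT14}, but here it does so for every support.

Local reconstruction needs no further messages. Give each device one more row $\boldsymbol\phi^T$ with no zero entries. The candidates for its view are the vectors $\mathbf x$ with $x_n=h_ns_n$ and $h_n\in\{0,\pm1\}$. The event $\boldsymbol\phi^T\mathbf x=\pm\boldsymbol\phi^T\mathbf D^{(i)}\s$ has probability zero unless $\mathbf x=\pm\mathbf D^{(i)}\s$. Hence every fault-free device recovers its view up to sign.

\section{Necessity of Peeling}

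A general protocol may send noisy or coded messages and release information slowly over many rounds. We now show that none of this removes the need to peel. The matrices in this section are arbitrary.

Fix the masks and set the outliers to zero. Device $i$ \emph{isolates} $n$ in $\cT\ni n$ if column $n$ of $\Phib^{(i)}\mathbf D^{(i)}$ is outside the span of the columns indexed by $\cT\setminus\{n\}$. A nonempty set in which no device isolates any index is a \emph{stopping set}.

\begin{theorem}\label{th:peel}
Suppose that one of the following holds.
\begin{itemize}
\item[(a)] The support $\cK=\cT$ is a stopping set, and $r=\infty$.
\item[(b)] There are sets $\cK=\cT_0\supseteq\dots\supseteq\cT_r=\cT\neq\emptyset$ such that, for $1\leq j\leq r$, no device isolates an index of $\cT_j$ in $\cT_{j-1}$.
\end{itemize}
Let $\s'$ be $\s$ with the entries in $\cT$ redrawn independently. For every $\zeta>0$ there is an $\epsilon>0$ such that every $r$-round protocol with leakage at most $\epsilon$ satisfies $\E\,\TV(\Pi_\s,\Pi_{\s'})\leq\zeta$. Its error is therefore at least $1-\zeta$.
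\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:B}. \end{IEEEproof}

Thus a transcript that hides the signs on a stopping set must hide the amplitudes too. In case (a), $\epsilon$ depends on the design but not on the number of rounds. Every design with too few rows contains one of the two obstructions, which gives the following bounds.

\begin{theorem}\label{th:lower}
Let $M\leq K/6$, $N\geq K^3$ and $1\leq r\leq\infty$. Every design that is sign-secret in $r$ rounds satisfies
\begin{align}\label{eq:lower}
m\geq(\alpha+1)K,\qquad m\geq\frac{K^{e_r}}{9M},\qquad m=\Omega\Big(\frac{K\log N}{\log\log N}\Big).
\end{align}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:C}. \end{IEEEproof}

Theorem~\ref{th:peel} concerns a single scenario, so \eqref{eq:lower} holds even if the scenario is disclosed for free. The support identification stage of \cite{Yang25}, whose messages are almost surely determined by the scenario, therefore does not count as a round. Any sign-secret scheme with the same two-stage structure needs $K^2/(9M)$ measurements.

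\section{Single-Measurement Devices}

Theorem~\ref{th:upper} uses a spare row at each device to verify an explanation. Without that row, perfect secrecy and vanishing leakage have very different costs.

\begin{theorem}\label{th:single}
Let $M=1$, $r=\infty$, $K\geq5$ and $N\geq K^3$.
\begin{itemize}
\item[(a)] In every perfectly sign-secret design, some $N/4$ or more columns of the stacked sensing matrix form a $k^t$-disjunct matrix, where $k=\lfloor(K-1)/2\rfloor$ and $t=\lfloor\alpha/2\rfloor$.
\item[(b)] Let $\alpha=L=0$. The least cost of a perfectly sign-secret design is $\Omega(K^2\log N/\log K)$ and $\mathcal O(K^2\log N)$. The least cost of a sign-secret design is $\Theta(K\log N)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:D}. \end{IEEEproof}

Flipping a resolved entry shifts a linear measurement by a known amount. Two resolved entries give incommensurable shifts, and a message that is exactly invariant under both carries no information. Approximate invariance is obtained by adding large random multiples of the shifts. This is the standard technique of statistical masking over the integers, where perfect secret sharing is known to be impossible \cite{CK93}.

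\section{Performance Comparison}

Table~\ref{tab} collects the proved bounds. When $L=\mathcal O(\alpha+\log N)$, Theorems~\ref{th:upper} and~\ref{th:lower} match within a factor $\mathcal O(\log N)$ for every $r$. For $r\geq\log_2(1+\log_2K)$ the factor is $\mathcal O(\log\log N)$, and it is constant if also $\alpha\geq\log N$. We do not close the remaining gaps or claim that the dependence on $L$ is optimal. As in \cite{Yang25}, the guarantees assume exact real arithmetic and no dense noise, and the exact local step is an exhaustive search.

\begin{table}[h]
\centering
\caption{Total measurements, up to constants, for $\alpha=L=0$, $N\geq K^3$ and bounded $M$}\label{tab}
\begin{tabular}{lll}
\toprule
Setting & Necessary & Sufficient\\
\midrule
Scheme of \cite{Yang25} & $K^2\log N/\log K$ & $K^2\log N$\\
$M\geq2$, two rounds & $K^{4/3}$ & $K^{4/3}\log N$\\
$M\geq2$, $r$ rounds & $K^{e_r}$ & $K^{e_r}\log N$\\
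$M\geq2$, $r=\infty$ & $K\log N/\log\log N$ & $K\log N$\\
$M=1$, $r=\infty$, zero leakage & $K^2\log N/\log K$ & $K^2\log N$\\
$M=1$, $r=\infty$, vanishing leakage & $K\log N$ & $K\log N$\\
\bottomrule
\end{tabular}
\end{table}

\appendices
\section{Proof of Theorem \ref{th:upper}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:local}}

The \emph{pattern} of an explanation consists of its support $\cW$ outside $\cR$, the numbers $h_n\in\{0,\pm1\}$ with $x_n=h_ns_n$ for $n\in\cR\cap\cP$, and a sign for each row. There are finitely many patterns, so we fix one. Let $\col_n$ be column $n$ of the device's matrix $\Phib$, and let $S$ be the span of the columns in $\cW$. We need the following fact.

$(*)$ If $\mathbf G\neq\mathbf 0$ is an integer diagonal matrix, $n\in\cP$ and $\mathbf G\col_n\in S$, then $n\in\cW$ and $\mathbf G$ is scalar.

Indeed, if $n\notin\cW$, then $\mathbf G\col_n\neq\mathbf 0$ is independent of the at most $M-1$ generic columns in $\cW$. If $n\in\cW$ and $\mathbf G$ is not scalar, then $\mathbf G\col_n$ and $\col_n$ are independent, and they remain so together with at most $M-2$ further generic columns.

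(a) We have $\Phib\mathbf x=\mathbf E\Phib\s_\cV$ for a diagonal sign matrix $\mathbf E$, so
\[
\sum_{n\in\cV}s_n\mathbf E\col_n-\sum_{n\in\cR\cap\cP}h_ns_n\col_n\in S.
\]
This has probability zero unless the coefficient of every $s_n$ lies in $S$. In that case, $(*)$ gives $h_n=0$ for $n\notin\cV$, and $\mathbf E=h_n\mathbf I$ for $n\in\cV\cap\cR$. For $n\in\cV\setminus\cR$, it gives $n\in\cW$ and $\mathbf E=\pm\mathbf I$. We may thus take $\mathbf E=\varepsilon\mathbf I$ with $\varepsilon=\pm1$, since $\mathbf E$ plays no role when $\cV=\emptyset$. Then $\mathbf x-\varepsilon\s_\cV$ is a null vector of $\Phib$ supported on $\cW$, and hence is zero.

(b) Choose a row $p$ with $w_p\neq0$. By $(*)$, the $p$th unit vector is not in $S$, so there is a vector $\mathbf c\perp S$ with $c_p\neq0$. Let $z_j(\s)$ be entry $j$ of $\Phib\s_\cV$. Since $|\cV|\geq2$, no two of these linear forms are proportional. An explanation with row signs $\varepsilon_j$ makes
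\[
\sum_jc_j\varepsilon_j\sqrt{z_j(\s)^2+w_j}
\]
equal to a fixed linear function of $\s$. Almost surely no radicand is zero, and both sides are analytic where all radicands are positive. If the equality has positive probability, it therefore holds on an open ball.

For each $j\neq p$, differentiate along a direction on which $z_j$ vanishes and $z_p$ does not. Then differentiate twice more along a direction on which $z_p$ does not vanish. Only term $p$ survives, so $g(z)=\sqrt{z^2+w_p}$ is a polynomial on an interval. But $(g-z)(g+z)=w_p\neq0$ would make both factors constant, which is impossible. $\hfill\Box$

\subsection{Proof of Lemma \ref{lem:pools}}

Let $b=\lceil8ek/\mu\rceil$ and $d=4t+\lceil\frac{8k}{\mu\ell}\log_2N\rceil$. Form $d$ independent partitions of $[N]$ into $b$ pools, placing each index uniformly at random. The cost $Mbd$ is as claimed. Enlarging $\cU$ creates no light pools, so we may take $|\cU|=k$. We use the Chernoff bound in the following form: a binomial variable with mean at most $x/(2e)$ reaches $x$ with probability at most $2^{-x}$.

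Fix a set $\cW$ of size $\ell$ and expose its $d\ell$ placements in turn. Each lands in an already occupied pool with conditional probability at most $\ell/b\leq1/(8e)$. The probability of at least $d\ell/4$ such repeats is thus at most $2^{-d\ell/4}\leq N^{-2\ell}$.

Next fix $\cU\supseteq\cW$. Each of the at most $kd$ placements of $\cU\setminus\cW$ lands in a pool meeting $\cW$ with conditional probability at most $\ell/b$. The probability of at least $\mu d\ell/4$ such hits is at most $2^{-\mu d\ell/4}\leq N^{-2k}$. There are at most $N^\ell$ sets $\cW$ and $N^k$ pairs $(\cW,\cU)$, so some family avoids all these events.

In that family, more than $d\ell/2$ pools contain exactly one index of $\cW$. If every index of $\cW$ were in at most $t\leq d/4$ light pools, more than $d\ell/4$ of these pools would each contain at least $\mu$ indices of $\cU\setminus\cW$. This gives too many hits. $\hfill\Box$

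\subsection{Secrecy, Correctness and Cost}

Almost surely, Lemma~\ref{lem:local} holds for all devices, all $\cR\subseteq\cK$ and all sign flips of $\s$ at once. We argue by induction on the rounds. Every accepted pair is announced by a fault-free device, and so is correct. The message of a fault-free device is determined by $\cV$, $\cR$ and $|\s|$. A faulty device is silent unless $|\cV|\leq1$, in which case its data do not depend on the signs. Hence $\s$ and $\sigma\s$ produce the same transcript, and $\Delta=0$.

Put $t=\alpha+2L$. If an unresolved index lies in more than $t$ pools that are light for $\cK\setminus\cR$, then at least $L+1$ of those devices are fault-free and see it. It is therefore accepted.

Let $G=2\max\{\mu K,K^{e_r}\}$, $G_j=2^{-j}G$ and $k_0=K$. Suppose that at most $k_j$ indices of $\cK$ are unresolved after round $j<r$. If $k_j\leq\mu$, then $t+1$ devices with pool $[N]$ finish in one more round, at cost at most $K(t+1)$. Otherwise, we add the pools of Lemma~\ref{lem:pools} with $k=k_j$ and $\ell=\lceil k_j^2/G_j\rceil$, and put $k_{j+1}=\ell-1$.

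The ratios $x_j=2k_j/G_j$ satisfy $x_0\leq1/\mu$ and $x_{j+1}<x_j^2$. Hence $\ell\leq\lceil k_j/(2\mu)\rceil\leq k_j/\mu$, as the lemma requires, and $k_{j+1}<k_j/2$. If the recursion runs for all $r$ rounds, then
\[
k_r<(G/2)(2K/G)^{2^r}\leq1,
\]
so nothing is left. Round $j+1$ costs $\mathcal O(k_jt+(G_j/\mu)\log N)$. Summing the two geometric series gives \eqref{eq:upper}. $\hfill\Box$

\section{Proof of Theorem \ref{th:peel}}\label{app:B}

Under $\Pi_{\s'}$, the output equals $|\s|$ with probability zero. The claim about the error thus follows from the bound on total variation. We first prepare two tools.

\subsection{A Gaussian Inequality}

Given the entries outside a set $\cU$, a device's data depend only on the orthogonal projection $\mathbf P\s_\cU$ onto the row space of its masked matrix restricted to $\cU$. It isolates $n$ in $\cU$ exactly when $P_{nn}=1$.

\begin{lemma}\label{lem:gauss}
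Let $\s,\s'$ be independent standard Gaussian vectors in $\mathbb R^k$. Let $\mathbf P$ be an orthogonal projection whose diagonal entries are at most $\kappa\in(0,1)$. If the set $B$ and the bounded complex function $g$ depend only on $\mathbf P\s$, then
\begin{align}
\Pr(\sigma\s\in B\text{ for all }\sigma)&\leq\Pr(\s\in B)^{1/\kappa},\label{eq:small}\\
\E|g(\s)-g(\s')|^2&\leq(1-\kappa)^{-1}\,\E|g(\s)-g(\sigma\s)|^2.\label{eq:poincare}
\end{align}
\end{lemma}
\begin{IEEEproof}
The geometric Brascamp--Lieb inequality \cite{Barthe98,BCCT08}, in Gaussian form, states the following. If orthogonal projections $\mathbf Q_j$ and weights $c_j>0$ satisfy $\sum_jc_j\mathbf Q_j=\mathbf I$, and $f_j\geq0$ depends only on $\mathbf Q_j\s$, then $\E\prod_jf_j^{c_j}\leq\prod_j(\E f_j)^{c_j}$. Adding rank-one projections with $f_j=1$ shows that $\sum_jc_j\mathbf Q_j\preceq\mathbf I$ suffices.

The average of $\sigma\mathbf P\sigma$ over all $\sigma$ is the diagonal part of $\mathbf P$. We may therefore give each of these projections the weight $2^{-k}/\kappa$, which yields
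\[
\E\prod_\sigma f(\sigma\s)^{2^{-k}/\kappa}\leq(\E f)^{1/\kappa}
\]
for every $f\geq0$ that depends only on $\mathbf P\s$. Taking the indicator of $B$ gives \eqref{eq:small}.

For \eqref{eq:poincare}, we may take $g$ real with mean zero. Let $\bar g$ be its average over sign flips. Setting $f=e^{zg}$ and comparing second-order terms at $z=0$ gives $\E\bar g^2\leq\kappa\E g^2$. The two expectations in \eqref{eq:poincare} are $2\E g^2$ and $2(\E g^2-\E\bar g^2)$.
\end{IEEEproof}

\subsection{The Hellinger Process}

Let $h^2(p,q)=1-\int\sqrt{dp\,dq}$, so that $h^2\leq\TV\leq\sqrt2\,h$. Number the messages $1,\dots,J$, and let $q_u(\tau,\s)$ be the law of message $u$ given the earlier part $\tau_{<u}$ of a transcript $\tau$. For each $\tau$, define
\[
H_{i,v}(\s,\s')=\sum_{u\leq v,\ u\text{ sent by }i}h^2\big(q_u(\tau,\s),q_u(\tau,\s')\big),\qquad H_v=\sum_iH_{i,v}.
\]
These quantities depend on $\tau$ only through $\tau_{<v}$. The next estimates are of a standard type \cite{JS03}.

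\begin{lemma}\label{lem:hell}
Fix two signals, with transcript laws $p$ and $q$.
(a) $\E_p\min\{H_J,1\}\leq2\TV(p,q)$.
(b) Let $\theta\in[J+1]$ be such that $\{\theta\leq v\}$ depends only on $\tau_{<v}$ and $H_{\theta-1}\leq c$ always. Then the laws of $\tau_{<\theta}$ under $p$ and $q$ are within $\sqrt{2c}$ in total variation.
\end{lemma}
\begin{IEEEproof}
Telescoping the masses of the measures $\sqrt{p_{<u}q_{<u}}$ on prefixes gives
\[
h^2(p,q)=\sum_u\int(H_u-H_{u-1})\,d\sqrt{p_{<u}q_{<u}}.
\]
Each of these measures dominates the corresponding marginal of $p\wedge q$. Thus $\int H_J\,d(p\wedge q)\leq\TV(p,q)$, and (a) follows because $p-p\wedge q$ has mass $\TV(p,q)$. Each measure is also at most $(p_{<u}+q_{<u})/2$, so $h^2(p,q)\leq(\E_pH_J+\E_qH_J)/2$. Applying this to the protocol that sends blanks from time $\theta$ onward gives (b).
\end{IEEEproof}

Along a refining sequence of finite partitions that generates the message $\sigma$-field, $h^2$ is a pointwise limit of squared Euclidean distances. Hence \eqref{eq:poincare} also holds with the squared Hellinger distance between a device's message laws in place of $|g(\cdot)-g(\cdot)|^2$. Moreover, $1-e^{-\|\mathbf z\|^2/\delta}=\frac12\E|e^{\mathrm i\boldsymbol\omega^T\mathbf z}-1|^2$ for $\boldsymbol\omega\sim\mathcal N(\mathbf 0,2\mathbf I/\delta)$. By bounded convergence, \eqref{eq:poincare} therefore holds for
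\[
\Lambda_{i,v}=1-e^{-H_{i,v}/\delta}
\]
as well, for each fixed $\tau$ and $\delta>0$. The same representation shows that $\sqrt{\Lambda_{i,v}}$ obeys the triangle inequality.

\subsection{Case (a)}

As in the frontier arguments of \cite{MPR09,KMR09}, we stop the protocol when it first distinguishes inputs. Here there is a continuum of inputs, and we use \eqref{eq:small} to keep the set of stopped inputs from growing gradually.

Since $\cT$ is a stopping set, one $\kappa<1$ serves all devices in Lemma~\ref{lem:gauss}. Because $1/\kappa>1$, we can choose $0<\xi\leq\min\{1/144,\zeta/9\}$ with
\begin{align}\label{eq:xi}
I\big(64\xi/(1-\kappa)\big)^{1/\kappa}\leq\xi.
\end{align}
Put $\delta=\xi^4/(2I)$ and $\epsilon=2^{-|\cT|-1}\xi^3\delta$.

\emph{Stopping times.} Fix $\tau$, and let $X_{i,v}(\s)=(\E_{\s'}\Lambda_{i,v}(\s,\s'))^{1/2}$. Say that $\s$ \emph{splits} at time $v$ if $H_v(\s,\sigma\s)>\xi\delta$ for some $\sigma$. Say that it \emph{escapes} at $v$ if there is an $i$ with $X_{i,v}(\sigma\s)>1/4$ for all $\sigma$. Both properties persist as $v$ grows. Let $\theta(\s)$ be the first time at which either holds, or $J+1$ if there is none.

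If $v<\theta(\s)$, the triangle inequality gives $X_{i,v}(\s)\leq1/4+\sqrt\xi\leq1/3$ for all $i$. If also $v<\theta(\s')$, then $\Lambda_{i,v}(\s,\s')\leq(X_{i,v}(\s)+X_{i,v}(\s'))^2\leq4/9$. Hence
\begin{align}\label{eq:close}
H_v(\s,\s')\leq I\delta\qquad\text{for }v<\min\{\theta(\s),\theta(\s')\}.
\end{align}

\emph{A bound for each transcript.} With $\tau$ still fixed, let $\gamma_v$ be the Gaussian measure of $\{\s:\theta(\s)\leq v\}$. Let $\beta_v$ be the measure of the part of this set on which $\s$ splits at $\theta(\s)$. We claim that
\begin{align}\label{eq:claim}
\beta_v\leq\xi\quad\Longrightarrow\quad\gamma_v\leq2\xi.
\end{align}
We have $\gamma_0=0$, and $\beta_v$ is nondecreasing, so by induction we may assume $\gamma_{v-1}\leq2\xi$. The signals that split at $v$ have measure at most $\gamma_{v-1}+\beta_v\leq3\xi$. All other signals satisfy $\Lambda_{i,v}(\s,\sigma\s)\leq\xi$. Thus $\E\Lambda_{i,v}(\s,\sigma\s)\leq4\xi$, and \eqref{eq:poincare} gives $\E X_{i,v}^2\leq4\xi/(1-\kappa)$.

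By Markov's inequality, $\Pr(X_{i,v}>1/4)\leq64\xi/(1-\kappa)$. By \eqref{eq:small} and \eqref{eq:xi}, the signals that escape at $v$ then have measure at most $\xi$. They include all earlier escapes, so $\gamma_v\leq\beta_v+\xi\leq2\xi$. This proves \eqref{eq:claim}.

\emph{Random transcripts.} Draw $\s$ and $\s'$ independently. Let $\tau\sim\Pi_\s$ under $\mathbb P$ and $\tau\sim\Pi_{\s'}$ under $\mathbb P'$, and put $\theta=\min\{\theta(\s),\theta(\s')\}$. By \eqref{eq:close} and Lemma~\ref{lem:hell}(b), the two measures differ by at most $\xi^2$ on events determined by $(\s,\s',\tau_{<\theta})$. Two such events are
\[
A=\{\theta(\s')=\theta\leq J\},\qquad A_0=A\cap\{\s'\text{ splits at }\theta\}.
\]
Lemma~\ref{lem:hell}(a), Markov's inequality and a union bound over $\sigma$ give $\mathbb P'(A_0)\leq2^{|\cT|+1}\Delta/(\xi\delta)\leq\xi^2$. Hence $\mathbb P(A_0)\leq2\xi^2$.

Under $\mathbb P$, the signal $\s'$ is independent of $(\s,\tau)$. With $v=\min\{\theta(\s),J\}$, we therefore have $\mathbb P(A_0)=\E\beta_v$ and $\mathbb P(A)=\E\gamma_v$. By \eqref{eq:claim},
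\[
\mathbb P(A)\leq2\xi+\mathbb P(\beta_v>\xi)\leq4\xi.
\]
By symmetry, $\mathbb P'(\theta(\s)=\theta\leq J)\leq4\xi$. Thus $\mathbb P(\theta\leq J)\leq8\xi+\xi^2$. When $\theta=J+1$, the prefix $\tau_{<\theta}$ is the whole transcript. Consequently,
\[
\E\,\TV(\Pi_\s,\Pi_{\s'})=\TV(\mathbb P,\mathbb P')\leq8\xi+2\xi^2\leq\zeta.
\]

\subsection{Case (b)}

Let $\s^j$ be $\s$ redrawn on $\cT_j$, independently for each $j$. Let $\zeta_j$ be the expected total variation distance between the laws of the first $j$ rounds under $\s$ and $\s^j$, so that $\zeta_0=0$. For each fixed $\sigma$, the triangle inequality through a uniform flip gives $\E\,\TV(\Pi_\s,\Pi_{\sigma\s})\leq2\Delta$.

Consider a message $u$ of round $j$. Let $\cU\supseteq\cT_j$ be the set of indices of $\cT_{j-1}$ that its sender does not isolate in $\cT_{j-1}$. A linear dependence among columns involves no isolated index, so the sender isolates nothing in $\cU$. Choose one $\kappa<1$ that serves all these finitely many devices and sets.

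Draw the first $j-1$ rounds $\tau$ from $\Pi_{\s^{j-1}}$. For a uniform sign flip $\sigma$ on $\cU$, Lemma~\ref{lem:hell}(a) and the definition of $\zeta_{j-1}$ give
\[
\E\,h^2\big(q_u(\tau,\s),q_u(\tau,\sigma\s)\big)\leq4\Delta+\zeta_{j-1}.
\]
Given $\tau$ and the entries outside $\cU$, the entries of $\s$ in $\cU$ are still standard Gaussian. By \eqref{eq:poincare}, replacing $\sigma\s$ with a copy of $\s$ redrawn on $\cU$ increases this bound by a factor of at most $1/(1-\kappa)$. Comparing both $\s$ and $\s^j$ with that copy yields
\[
\E\,\TV\big(q_u(\tau,\s),q_u(\tau,\s^j)\big)\leq2\sqrt{2(4\Delta+\zeta_{j-1})/(1-\kappa)}.
\]
The laws of the first $j-1$ rounds under $\s$ and under $\s^j$ are each at expected distance $\zeta_{j-1}$ from their law under $\s^{j-1}$. Summing over the $I$ simultaneous messages gives
\[
\zeta_j\leq2\zeta_{j-1}+2I\sqrt{2(4\Delta+\zeta_{j-1})/(1-\kappa)}.
\]
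Hence $\zeta_r\to0$ as $\Delta\to0$, uniformly over protocols. $\hfill\Box$

\section{Proof of Theorem \ref{th:lower}}\label{app:C}

Let $f_i(\cT)$ be the rank of the columns of $\Phib^{(i)}$ in $\cT$, and let $f=\sum_if_i\leq m$. By Theorem~\ref{th:peel}, no admissible masks give a stopping set of size at most $K$, or a chain as in case (b) with $|\cT_0|\leq K$. Only the first bound uses blockage.

\subsection{The Bound $m\geq(\alpha+1)K$}

Let $1\leq|\cT|\leq K$, and suppose that, with full views, every index is isolated in $\cT$ by at most $\alpha$ devices. Block each index at those devices. The isolated columns become zero and the linear dependences among the others remain, so $\cT$ becomes a stopping set. This is impossible. Hence some $n\in\cT$ satisfies $f(\cT)\geq f(\cT\setminus\{n\})+\alpha+1$. Removing $K$ indices in turn proves the bound.

\subsection{The Bound $m\geq K^{e_r}/(9M)$}

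Suppose that $G=9Mm<K^{e_r}$. Since $m\geq K$, this forces $r\leq K$. Also $m<K^2/9$, so $2rm<N$. Put
\[
\ell_j=G^{1-2^{j-r}},\qquad\lambda_j=\sqrt{m/(M\ell_{j+1})}.
\]
Then $1=\ell_r\leq\dots\leq\ell_0<K\leq m$ and $\ell_j=\sqrt{G\ell_{j+1}}$.

Start with $\cF_0=[N]$. For $j<r$, build $\cS_j\subseteq\cF_j$ greedily, adding an index as long as some index raises $f$ by more than $\lambda_j$. Then $|\cS_j|\leq\min\{m,m/\lambda_j\}$, and each column in $\cF_j$ lies outside the span of $\cS_j$ at no more than $\lambda_j$ devices. Obtain $\cF_{j+1}$ by deleting from $\cF_j$ the set $\cS_j$ and the at most $m$ indices isolated in $\cF_j$. Since $2rm<N$, we can choose a one-element set $\cT_r\subseteq\cF_r$.

Now work backward. Given $\cT_{j+1}\subseteq\cF_{j+1}$ of size at most $\ell_{j+1}$, start from $\cT_{j+1}\cup\cS_j$. For each $n\in\cT_{j+1}$ and each device at which $\cS_j$ does not span column $n$, add at most $M$ indices of $\cF_j\setminus\{n\}$ that do. They exist because $n$ is not isolated in $\cF_j$. In the resulting set $\cT_j\subseteq\cF_j$, no index of $\cT_{j+1}$ is isolated, and
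\[
|\cT_j|\leq\ell_{j+1}+m/\lambda_j+M\lambda_j\ell_{j+1}\leq3\sqrt{Mm\ell_{j+1}}=\ell_j.
\]
This gives a forbidden chain with $|\cT_0|<K$.

\subsection{The Bound $m=\Omega(K\log N/\log\log N)$}

Let $k=\lfloor K/3\rfloor\geq2M$ and $\rho=(4m/k)^{2/k}$. Since $m\geq K$, we have $\rho>1+1/K$. In analogy with the passage to a spread subfamily in \cite{ALWZ21}, choose $\cF\subseteq[N]$ to maximize $|\cF|\rho^{-f(\cF)}$. Then $|\cF|\geq N\rho^{-m}$. It suffices to show that $|\cF|\leq K$, for then $x=4m/k$ satisfies $x\ln x\geq2\ln(N/K)$, which gives the bound.

Suppose that $|\cF|>K$. No index is isolated in $\cF$, since deleting it would increase the objective. For $\cT\subseteq\cF$, put $\delta_i(\cT)=f_i(\cF)-f_i(\cT)$, and let $c_i(\cT)$ be the number of indices that device $i$ isolates in $\cT$. Write $\delta$ and $c$ for their sums over $i$.

The indices of $\cF$ spanned by $\cT$ at device $i$ form a set on which $f$ is at most $f(\cF)-\delta_i(\cT)$. By maximality, they make up at most a fraction $\rho^{-\delta_i(\cT)}$ of $\cF$. Order $\cF$ uniformly at random, and let $\cT_u$ consist of the first $u$ indices. The next index leaves $\delta_i$ unchanged with probability at most $\rho^{-\delta_i}$, and otherwise lowers it by one. Hence
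\[
\E\big[\rho^{\delta_i(\cT_{u+1})}-1\,\big|\,\cT_u\big]\leq\big(\rho^{\delta_i(\cT_u)}-1\big)/\rho.
\]
For integers $0\leq a\leq M$, we have $a(\rho-1)\leq\rho^a-1\leq a(\rho-1)\rho^M$. Therefore
\[
\E\,\delta(\cT_k)\leq m\rho^{M-k}\leq m\rho^{-k/2}=k/4.
\]
By exchangeability, $\E\,c(\cT_u)=u\,\E[\delta(\cT_{u-1})-\delta(\cT_u)]$. Summing over $k<u\leq2k$ shows that $\E\,c(\cT_u)\leq k/2$ for some such $u$. There is thus a nonempty $\cT\subseteq\cF$ with $|\cT|\leq2k$ and $c(\cT)+2\delta(\cT)\leq k$.

While some device $i$ isolates an index $n$ in $\cT$, add an index of $\cF\setminus\{n\}$ whose column at that device is outside the span of $\cT\setminus\{n\}$. One exists because $n$ is not isolated in $\cF$. At any device $j$ whose rank rises, $\delta_j$ falls by one and $c_j$ rises by at most one. At any other device, $c_j$ does not rise. If the rank at device $i$ does not rise, then $n$ ceases to be isolated there. Each addition therefore lowers $c+2\delta$. After at most $k$ additions, we reach a stopping set of size at most $3k\leq K$, a contradiction. $\hfill\Box$

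\section{Proof of Theorem \ref{th:single}}\label{app:D}

\subsection{Perfect Secrecy}

Say that a row contains an index if it is nonzero there. We first show that the following configuration is impossible: an index $n$ and a set $\cR\not\ni n$ with $|\cR|\leq K-1$, such that all but at most $\alpha$ of the rows containing $n$ contain at least two indices of $\cR$.

Take the support $\cR\cup\{n\}$ and no outliers, and block $n$ at the exceptional rows. Let $\mathbf a=|\s_\cR|$. We prove by induction that, for almost every $\s$, the law of the first $u$ messages depends only on $\mathbf a$. Suppose that this holds for $u-1$. By zero leakage and Fubini's theorem, for almost every $(\mathbf a,\tau_{<u})$ and almost every $s_n$, the next message law $q_u(\tau,\s)$ is the same for all choices of signs.

If the sender's masked row does not contain $n$, this completes the step. Otherwise, write $q_u(\tau,\s)=g(\boldsymbol\phi^T\s)$, where the row $\boldsymbol\phi^T$ contains $n$ and two indices $j,j'\in\cR$. Flipping $s_j$ or $s_{j'}$ and varying $s_n$ gives
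\[
g(z+2\phi_ja_j)=g(z)=g(z+2\phi_{j'}a_{j'})\qquad\text{for almost every }z.
\]
The ratio of these periods is almost surely irrational. A bounded measurable function with two such periods is constant almost everywhere, by ergodicity of irrational rotations. Applying this to the mass that $g(z)$ gives each set in a countable generating algebra completes the induction. The transcript is thus independent of $s_n$, and the protocol fails.

Now call $\cR\not\ni n$ a \emph{cover} of $n$ if $|\cR|\leq k$ and at most $t$ of the rows containing $n$ miss $\cR$. The union of two disjoint covers would be the configuration just excluded, so any two covers of $n$ intersect. Color the indices red or blue uniformly at random. An index cannot have both an all-red and an all-blue cover, and its own color is independent of these events. With probability at least $1/4$, it is therefore red and has no all-red cover. Some coloring has at least $N/4$ such indices, and their columns form a $k^t$-disjunct matrix. This proves (a).

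The lower bound for perfect secrecy in (b) follows from \eqref{eq:DR}. For the upper bound, Lemma~\ref{lem:pools} with $\mu=\ell=1$, $t=0$ and sets of size $K+1$ gives a $K$-disjunct matrix with $\mathcal O(K^2\log N)$ rows. As in \cite{Yang25}, the zero readings identify the support, and rows that meet it in one index reveal the amplitudes.

\subsection{Vanishing Leakage}

The lower bound is the known one for selective families \cite{CMS03}, and we include a proof. If $2^m<\binom N{\lfloor K/2\rfloor}$, then two distinct sets of size $\lfloor K/2\rfloor$ meet every row with the same parity. No row contains exactly one index of their symmetric difference, which is therefore a stopping set. Theorem~\ref{th:peel} gives $m=\Omega(K\log N)$.

For the upper bound, use Lemma~\ref{lem:pools} with $\mu=1$ and $t=0$. Take $(k,\ell)=(2K,K)$, and also $(k,\ell)=(2^{j+1},2^j)$ for all $1\leq2^j\leq2K$. Assign to each pool two devices, with generic rows $\boldsymbol\phi^T$ and $\boldsymbol\psi^T$ on that pool. The cost is $\mathcal O(K\log N)$.

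The devices first announce whether they read zero. Let $\cU$ consist of the indices that lie in no pool reading zero. Almost surely, these announcements depend only on $\cK$, and $\cU\supseteq\cK$. If $\cU\setminus\cK$ contained a set $\cW$ of size $K$, some pool would meet $\cK\cup\cW$ in a single index of $\cW$ and would read zero. Hence $|\cU|<2K$.

While $\cU\neq\emptyset$, some pool meets $\cU$ in a single index $n$; take the first such pool. Let $j$ range over its resolved indices of nonzero amplitude. The first device of the pool sends
\[
v=\varepsilon\,|\boldsymbol\phi^T\s|+2\sum_ju_j\phi_j|s_j|,
\]
where $\varepsilon$ is a uniform sign and the $u_j$ are uniform on $[Q]$, all private and independent. Equivalently, for $\tilde\s=\pm\s$ with a uniform sign,
\begin{align}\label{eq:mask}
v=\phi_n\tilde s_n+\sum_jb_j^*\phi_j|s_j|,\qquad b_j^*=2u_j+\operatorname{sign}(\tilde s_j).
\end{align}
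The second device looks for $x\in\mathbb R$, integers $b_j\in[2Q+1]$ and signs $h_j$ such that
\[
v=\phi_nx+\sum_jb_j\phi_j|s_j|,\qquad|\boldsymbol\psi^T\s|=\Big|\psi_nx+\sum_jh_j\psi_j|s_j|\Big|.
\]
The true values solve this system. For any solution, eliminating $x$ gives one of finitely many linear relations among the amplitudes. The coefficient of $|s_j|$ in it is $(b_j^*-b_j)\phi_j\psi_n/\phi_n$ plus an integer multiple of $\psi_j$. Almost surely this coefficient must vanish, and genericity then forces $b_j=b_j^*$. Hence $x=\tilde s_n$. The device announces $|x|=|s_n|$, and $n$ is removed from $\cU$.

This protocol has zero error. Replacing every $\operatorname{sign}(\tilde s_j)$ in \eqref{eq:mask} by $1$ changes the law of $v$ by at most $K/Q$ in total variation, and the new law depends only on $|\s|$. There are fewer than $2K$ such messages, so $\Delta\leq4K^2/Q$. Taking $Q$ large completes the proof. $\hfill\Box$

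\end{document}
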